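\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}

\begin{document}

\title{\textsc{The Order of Elimination and the Depth of Unawareness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite dynamic game with perfect recall, all orders of eliminating conditionally strictly dominated strategies yield the same outcomes (Chen and Micali, 2013). This fails under unawareness, and we determine how far it can fail. We allow several deletions per step and collect, over all orders, the sets of values predicted for a given function of the outcome. The depth of a game is the number of trees in its longest chain of views. The families of predictions attainable with depth at most two are exactly those connected by inclusions. With depth at most three, they are exactly those connected by overlaps. With depth four, every nonempty family of nonempty subsets of a finite set is attainable. The constructions use at most six players and allow payoff ties.

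\bigskip
\noindent\textbf{JEL-Classifications:} C72, D83.
\end{abstract}

\section{Introduction}

A dynamic game with unawareness describes the players' views of their interaction by a partially ordered set of trees (Heifetz, Meier, and Schipper, 2013). Schipper (2026) associates a normal form with each tree and characterizes strong rationalizability by iterated conditional strict dominance in these normal forms, extending Shimoji and Watson (1998). His procedure has a feature with no counterpart in standard games. When a partial strategy is deleted from a less expressive normal form, its extensions disappear from the more expressive ones.

The procedure deletes all dominated strategies in every round. Someone solving a game by hand will often do otherwise, for instance by starting at the end of the tree. Without unawareness this is harmless. Chen and Micali (2013) prove that the order of elimination does not affect the surviving outcomes, although it can affect the surviving strategies; see also Perea (2017, 2018). This explains Battigalli's (1997) theorem that forward and backward induction select the same outcome in generic games of perfect information.

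Under unawareness, an action that is off the path in the tree a player has in mind may be on the path in the tree actually played. Deletion across normal forms can therefore turn a difference in strategies into a difference in outcomes. We ask how much can depend on the order: \emph{which families of predictions arise from the elimination orders of a single game?}

The answer depends on the \emph{depth} of the game. A standard game has depth one. At depth two, a player may overlook parts of the game, but she then believes that her view is shared by everybody. At depth three, she may also think that somebody overlooks even more, and so on. We consider finite games with perfect recall and orders that may delete several strategies at once. Fix a function of the outcome, such as the terminal node itself or one player's action. Each order predicts a nonempty set of its values. Theorems~\ref{nec} and~\ref{suf} give the following classification.

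\begin{center}
\begin{tabular}{cl}
\hline
Depth at most & Attainable families of predictions\\
\hline
1 & families with one member\\
2 & families connected by inclusions\\
3 & families connected by overlaps\\
4 or more & all families\\
\hline
\end{tabular}
\end{center}

For example, $\{\{a\},\{a,b\},\{b\}\}$ first becomes possible at depth two, $\{\{a,b\},\{b,c\}\}$ at depth three, and $\{\{a\},\{b\}\}$ at depth four. The first line is Chen and Micali's theorem. To our knowledge, the other lines are new. The restrictions hold for every function of the outcome. The converse constructions use at most six players, allow payoff ties, and take the function to be one player's action.

Several earlier ideas enter the analysis. Reny (1992) showed that forward and backward induction can prescribe different actions off the path, and our introductory example builds on his game. Piermont and Zuazo-Garin (2021) show that forward induction need not refine backward induction in outcomes when the set of payoff states is not commonly known. They compare two solution concepts, whereas we describe all elimination orders. Our local comparison of deletions follows the approach to order independence in Apt (2004) and Chen and Micali (2013). It first yields a monotonicity property, Theorem~\ref{mon}, related to those for belief restrictions in Catonini (2020) and Battigalli and Catonini (2024). The idea of looking for connectedness across schedules comes from distributed computing (Fischer, Lynch, and Paterson, 1985; Biran, Moran, and Zaks, 1990), although we use no result from that field.

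Section~\ref{example} gives an example and Section~\ref{model} the definitions. Section~\ref{restrictions} states the restrictions on predictions. Section~\ref{realization} shows that there are no others. All proofs are in the appendix.

\section{Introductory Example}\label{example}

Let $T'$ be the following game of perfect information, a version of the game in Reny (1992). Ann's payoff is listed first.
\[
\begin{array}{ccccccccc}
\text{Ann}&\xrightarrow{\ in\ }&\text{Bob}&\xrightarrow{\ b\ }&\text{Ann}&\xrightarrow{\ d\ }&\text{Bob}&\xrightarrow{\ f\ }&(0,3)\\
\downarrow out&&\downarrow a&&\downarrow c&&\downarrow e\\
(3,4)&&(1,2)&&(2,1)&&(4,0)
\end{array}
\]
The objective tree $\bar T$ gives Ann one more action $x$ at her second node. It ends the game with payoffs $(5,-1)$. Ann is aware of $x$. Bob is not, so his information sets lie in $T'$. Neither player has payoff ties.

Consider three orders of elimination in $T'$. We group together strategies that differ only at nodes they exclude.

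\begin{enumerate}
\item Delete as fast as possible. The first round removes $(in,c)$ and $(b,e)$. In the second round, Bob attributes $in$ to $(in,d)$, so $a$ is removed. The same round removes $(in,d)$. Bob is left with $(b,f)$.
\item Work backward, deleting $(b,e)$, $(in,d)$, $(b,f)$, and $(in,c)$ in turn. Bob is left with $a$.
\item Delete $(b,e)$, and then $(in,c)$ and $(in,d)$ together. Bob's nodes can no longer be reached, so he keeps both $a$ and $(b,f)$.
\end{enumerate}

The outcome in $T'$ is $out$ each time. In $\bar T$, however, Ann wants to enter if Bob plays $b$ and to stay out if he plays $a$. After completing the elimination in $\bar T$, the three orders predict
\[
\{(in,b,x)\},\qquad \{out\},\qquad \{out,(in,a),(in,b,x)\}.
\]
The first two predictions contradict each other. The third contains both. We will see that at depth two, any two predictions are linked by such a sequence of inclusions.

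\section{Dynamic Games with Unawareness}\label{model}

We use the model of Heifetz, Meier, and Schipper (2013), as presented in Schipper (2026). A game $\Gamma$ has a finite set $I$ of players, a finite objective tree $\bar T$ with possibly simultaneous moves, and a family $\mathbf T$ of subtrees that includes $\bar T$. Terminal nodes of a subtree are copies of terminal nodes of $\bar T$ and carry the same payoffs. A player $i$ who moves at a node $n$ has an information set $\pi_i(n)$, located in the tree of $n$ or in a subtree of it. Appendix~\ref{properties} lists the assumptions on information sets, which include perfect recall.

Write $T\rightarrowtail T'$ if the information set at some node of $T$ lies in $T'\neq T$. A tree is \emph{below} $T$ if a nonempty sequence of such arrows leads to it from $T$. Every tree other than $\bar T$ is below $\bar T$. The \emph{rank} of $T$ is the largest number of trees in a chain $T\rightarrowtail T'\rightarrowtail\cdots$. The \emph{depth} of $\Gamma$ is the rank of $\bar T$.

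A $T$-partial strategy of player $i$ assigns an action to each of her information sets located in $T$ or below $T$. Let $S_i^T$ be the set of these strategies, and let $S^T=\prod_iS_i^T$. At a node $n$, the strategy $s_i$ plays $s_i(\pi_i(n))$. A profile $s\in S^T$ thus determines a terminal node $z^T(s)$ of $T$ and payoffs $u_i^T(s)$. These normal forms make up the \emph{generalized normal form}.

For an information set $h\subseteq T$ of player $i$, let $S^T(h)$ be the set of profiles whose play in $T$ passes through $h$. Its projections are $S_i^T(h)$ and $S_{-i}^T(h)$, and their elements \emph{allow for} $h$.

\subsection{Elimination Orders}

Let $\mathbf Y=(Y^T)_{T\in\mathbf T}$ consist of product sets $Y^T=\prod_iY_i^T\subseteq S^T$. Put $Y_i^T(h)=Y_i^T\cap S_i^T(h)$ and $Y_{-i}^T(h)=Y_{-i}^T\cap S_{-i}^T(h)$. We call $s_i\in Y_i^T$ \emph{dominated in $Y^T$} if there is an information set $h\subseteq T$ of player $i$ such that $s_i\in Y_i^T(h)$, $Y_{-i}^T(h)\neq\emptyset$, and some $\sigma_i\in\Delta(Y_i^T(h))$ satisfies
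\[
u_i^T(\sigma_i,s_{-i})>u_i^T(s_i,s_{-i})\quad\text{for all }s_{-i}\in Y_{-i}^T(h).
\]
The conditionally strictly dominated strategies of Schipper (2026) are these strategies and their extensions to higher trees.

\begin{defin}[Elimination Order]
An elimination order starts from $(S^T)_{T\in\mathbf T}$. Each step selects a nonempty set of currently dominated partial strategies, of any players and in any trees, and deletes them together with all their extensions. The order ends when no dominated partial strategy is left. Its final collection $\mathbf R=(R^T)_{T\in\mathbf T}$ is a \emph{reduction}.
\end{defin}

The \emph{fastest order} selects all dominated partial strategies at every step. By Schipper (2026, Theorem 1), the strategies it leaves in $\bar T$ are exactly the strongly rationalizable ones. We use this fact only for interpretation.

\begin{defin}[Predictions]
An \emph{observable} is a map $\varphi$ from the terminal nodes of $\bar T$ to a finite set $C$. Its family of predictions is
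\[
\mathcal P(\Gamma,\varphi)=\left\{\varphi\big(z^{\bar T}(R^{\bar T})\big):\mathbf R\text{ is a reduction of }\Gamma\right\}.
\]
\end{defin}

\section{Restrictions on Order Dependence}\label{restrictions}

The order can affect the outcomes in a tree only through the strategies that survive below it.

\begin{theo}\label{mon}
In a finite dynamic game with unawareness, all components of every reduction are nonempty. If $\mathbf R$ and $\widetilde{\mathbf R}$ are reductions and $R^{T'}\subseteq\widetilde R^{T'}$ for every $T'$ below $T$, then $z^T(R^T)\subseteq z^T(\widetilde R^T)$.
\end{theo}

This gives a sufficient condition for order independence that can be checked on one reduction.

\begin{cor}\label{surprise}
Suppose some reduction $\mathbf R$ satisfies $R_{-i}^T(h)\neq\emptyset$ for every $T\neq\bar T$, every player $i$, and every information set $h\subseteq T$ of $i$ with $S^T(h)\neq\emptyset$. Then all orders yield the same outcomes in $\bar T$.
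\end{cor}

Call a family of sets \emph{inclusion-connected} if any two members are joined by a finite sequence of members in which, of any two consecutive terms, one contains the other. Call it \emph{overlap-connected} if the same holds with consecutive terms required only to intersect.

\begin{theo}\label{nec}
Let $\Gamma$ be a finite dynamic game with unawareness and $\varphi$ an observable.
\begin{itemize}
\item[(i)] If $\Gamma$ has depth one, then $\mathcal P(\Gamma,\varphi)$ has one member (Chen and Micali, 2013).
\item[(ii)] If $\Gamma$ has depth at most two, then $\mathcal P(\Gamma,\varphi)$ is inclusion-connected.
\item[(iii)] If $\Gamma$ has depth at most three, then $\mathcal P(\Gamma,\varphi)$ is overlap-connected.
\end{itemize}
\end{theo}

The proof concerns strategies. The reductions of a standard game are inclusion-connected as sets of strategy profiles, and Theorem~\ref{mon} carries this property to outcomes one rank higher. Strategies at that rank need not inherit the inclusions. A deletion below can make an information set unreachable and thereby protect strategies that would otherwise be deleted. We show that overlaps are nevertheless preserved, and these carry over to outcomes at rank three.

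\section{Attaining a Family of Predictions}\label{realization}

The conditions of Theorem~\ref{nec} are also sufficient. At depth one, a family $\{F\}$ is attained by a single player who is indifferent among the actions in $F$. The next theorem covers the other depths.

\begin{theo}\label{suf}
Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite set $C$, and let $F^*\in\mathcal F$. Suppose that $d=2$ and $\mathcal F$ is inclusion-connected, or $d=3$ and $\mathcal F$ is overlap-connected, or $d=4$. Then there are a game $\Gamma$ of depth $d$, with $d$ nested trees and at most six players, and an observable $\varphi$ recording one player's action, such that
\[
\mathcal P(\Gamma,\varphi)=\mathcal F
\]
and the fastest order predicts $F^*$. If $d=4$, then $\varphi$ is one-to-one on the terminal nodes that survive some order.
\end{theo}

Thus any member of the family can be made the strongly rationalizable prediction. The unawareness involved is simple. The trees differ only in the final actions of one player, and nobody's awareness changes during play. Every information set contains a copy of the true node, so the nondelusion condition of Foo and Schipper (2026) holds.

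To outline the construction, list the family as $F_1,\dots,F_n$, with repetitions. In the lowest tree, the order selects either one index $\kappa$ or two adjacent indices $\kappa$ and $\kappa+1$. A player at rank two can convert this into the prediction $F_\kappa$ or $F_\kappa\cup F_{\kappa+1}$. Alternatively, a player at rank two can have an action that survives exactly when a given index does \emph{not}. This lets a player at rank three single out the smaller index.

\begin{cor}
If a game has depth at most three and every order yields a unique outcome in $\bar T$, then all orders yield the same outcome. At depth four, there are games in which every order yields a unique outcome and the number of different outcomes is any prescribed positive integer.
\end{cor}

Indeed, an overlap-connected family of singletons has one member, while Theorem~\ref{suf} with $d=4$ applies to every finite family of singletons.

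\appendix

\section{Properties of Information Sets}\label{properties}

Write $T_n$ for the tree containing $n$. The maintained assumptions are those of Heifetz, Meier, and Schipper (2013).

\begin{itemize}
\item[I0] The set $\pi_i(n)$ is nonempty and lies in a single tree, which is $T_n$ or a subtree of it.
\item[I1] If it lies in $T_n$, it contains $n$.
\item[I2] All nodes of $\pi_i(n)$ have information set $\pi_i(n)$.
\item[I3] If a node of $i$ in $T$ follows a node of one of her information sets in $T$, then its information set lies in $T$.
\item[I4] The actions of $i$ at $\pi_i(n)$ are available at $n$.
\item[I5] Within a tree, two action sets of $i$ are equal or disjoint, and nodes with equal action sets have the same information set.
\item[I6] If $i$ takes action $a$ at a node $m$ on the path to $n$, then on the path to every node of $\pi_i(n)$ she takes $a$ at a node with information set $\pi_i(m)$.
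\end{itemize}

Fix $T$ and omit it from the notation. The information sets of $i$ in $T$ form a forest under precedence. For $s_i,r_i\in S_i(h)$, let $s_i/r_i^h$ agree with $r_i$ at $h$ and its successors, and with $s_i$ elsewhere.

By I2 and I6, the paths to all nodes of $h$ require the same choices of $i$. By I1, I3, and I6, her later moves in $T$ take place at successors of $h$. By I1, her action at an information set in $T$ is used in $T$ only at nodes of that set. These observations give the following facts for information sets $g,h\subseteq T$ of $i$.

\begin{itemize}
\item[P1] $S(h)=S_i(h)\times S_{-i}(h)$. If $g$ precedes $h$, then $S(h)\subseteq S(g)$.
\item[P2] The strategy $s_i/r_i^h$ yields the same outcome as $r_i$ against $S_{-i}(h)$, and the same outcome as $s_i$ against all other profiles.
\item[P3] If $g$ is neither $h$ nor a successor of $h$, then $s_i/r_i^h$ allows for $g$ if and only if $s_i$ does. If $g$ and $h$ are incomparable and some strategy allows for both, then $S_{-i}(g)\cap S_{-i}(h)=\emptyset$.
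\end{itemize}

\section{Proofs}

\subsection*{Elimination in One Tree}

We continue to fix $T$. The \emph{lower part} of $s_i\in S_i$ is its restriction to the information sets below $T$. If there are none, it is the empty assignment.

A \emph{run} is a sequence of product sets $S=Y^0\supseteq\dots\supseteq Y^k$ in which each step removes a possibly empty set of \emph{items}. An item is either a currently dominated strategy or a lower part. Removing a lower part removes all strategies that have it. We call a lower part \emph{retained} if it has not been removed as an item, and require that every player retain at least one.

A set $Y$ \emph{refutes} $s_i$ at $h\subseteq T$ if $s_i\in S_i(h)$, $Y_{-i}(h)\neq\emptyset$, and there is no belief on $Y_{-i}(h)$ for which $s_i$ is optimal in all of $S_i(h)$. A strategy dominated in $Y$ is refuted by $Y$. A strategy is \emph{safe} for a run if no set in the run refutes it at any $h\subseteq T$. A safe strategy with a retained lower part therefore belongs to the last set of the run.

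We use Pearce (1984, Lemma 3): a row of a finite payoff matrix is strictly dominated by a mixture of rows if and only if it is optimal against no mixture of columns.

\begin{lem}\label{safe}
Consider a run ending at $Y$.
\begin{itemize}
\item[(a)] Every retained lower part extends to a safe strategy in $Y_i$.
\item[(b)] A strategy in $Y_i$ is dominated in $Y$ if and only if $Y$ refutes it at some information set in $T$.
\item[(c)] If $s_i\in Y_i$ is not dominated in $Y$, there is a safe $t_i\in Y_i$ with the same lower part such that $z(t_i,s_{-i})=z(s_i,s_{-i})$ for all $s_{-i}\in Y_{-i}$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.} Ignore information sets with $S(h)=\emptyset$. Call a belief \emph{good at $h$} if it is concentrated on the last nonempty set among $Y^0_{-i}(h),\dots,Y^k_{-i}(h)$. Call a strategy \emph{justified at $h$} if it does not allow for $h$ or is optimal in $S_i(h)$ for some good belief. As the sets are nested, a strategy justified everywhere in $T$ is safe.

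We repair a strategy by visiting the information sets of $i$ in $T$, predecessors before successors. If the current strategy $t_i$ is not justified at $h$, choose any good belief at $h$ and a best reply $r_i\in S_i(h)$ to it, and pass to $t_i/r_i^h$. By P2, the new strategy is optimal for that belief.

Let $g$ have been visited before $h$. By P3, the repair does not change whether $g$ is allowed for. Suppose $t_i\in S_i(g)$ is optimal for a good belief $\mu$ at $g$. We claim that $\mu(S_{-i}(h))=0$. For incomparable $g$ and $h$, this is P3. If $g$ precedes $h$ and $\mu(S_{-i}(h))>0$, then the conditional of $\mu$ on $S_{-i}(h)$ is good at $h$ by P1. By P2, $t_i$ is optimal in $S_i(h)$ for this conditional. Then $t_i$ is justified at $h$, a contradiction. Given the claim, P2 shows that the repair preserves optimality for $\mu$.

The procedure thus ends with a safe strategy. It never changes the lower part, which proves (a).

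For (b), suppose $Y$ refutes $s_i\in Y_i$ at $h$ and at no predecessor of $h$. Each predecessor $g$ has $Y_{-i}(g)\neq\emptyset$, so $s_i$ is justified there. Take any belief $\mu$ on $Y_{-i}(h)$. Apply the procedure, visiting first the predecessors of $h$ and then $h$, and use $\mu$ for the repair at $h$. We obtain a strategy in $Y_i(h)$ that is optimal in $S_i(h)$ for $\mu$, and hence strictly better than $s_i$. Since $\mu$ was arbitrary, Pearce's lemma shows that $s_i$ is dominated in $Y$. The converse was noted above.

For (c), part (b) shows that $s_i$ is justified wherever $Y_{-i}(h)\neq\emptyset$. These information sets are closed under predecessors, so we can visit them first. Repairs then occur only where $Y_{-i}(h)=\emptyset$. By P2, they change no outcome against $Y_{-i}$. \hfill$\Box$

\bigskip

For product sets $K\subseteq Q$, say that $Q$ \emph{duplicates} $K$ if there are maps $\tau_i:Q_i\to K_i$ that fix each element of $K_i$, preserve lower parts, and satisfy $z(\tau(s))=z(s)$ for all $s\in Q$. In this case $z(Q)=z(K)$, and
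\begin{equation}\label{dup}
s_i\text{ is dominated in }Q\quad\Longleftrightarrow\quad\tau_i(s_i)\text{ is dominated in }K.
\end{equation}
Indeed, the terminal node determines whether $h$ is reached. So the payoff matrix on $Q\cap S(h)$ arises from that on $K\cap S(h)$ by repeating rows and columns according to $\tau$.

Let $\Theta=\prod_i\Theta_i$ be a nonempty product set of lower parts. A \emph{$\Theta$-run} retains all lower parts in each $\Theta_i$. Its \emph{available} items are the dominated strategies and the retained lower parts outside the sets $\Theta_i$. It is \emph{complete} if no item is available at its end. Every $\Theta$-run extends to a complete one.

\begin{lem}\label{connect}
Fix a $\Theta$-run, and consider the last sets of all complete $\Theta$-runs extending it. Any two are joined by a sequence of such sets in which, of any two consecutive terms, one duplicates the other.
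\end{lem}

\noindent\textbf{Proof.} For a $\Theta$-run ending at $Y$, denote this family by $\mathcal R(Y)$. We use induction on $\sum_i|Y_i|$. If no item is available, the family is $\{Y\}$. Otherwise it is the union of the families $\mathcal R(Y-E)$, where $E$ ranges over the nonempty sets of available items and $Y-E$ is the result of removing them. Each of these families is connected in the required sense by induction. Any $E$ can be enlarged, one item at a time, to the set of all available items. So it suffices to link $\mathcal R(Q)$ and $\mathcal R(K)$ for
\[
Q=Y-E,\qquad K=Y-(E\cup\{e\}).
\]

If $K=Q$, or if $e$ is still available at $Q$, then $\mathcal R(K)\subseteq\mathcal R(Q)$ and we are done. Otherwise $e$ is a strategy in some $Q_i$ that is dominated in $Y$ but not in $Q$. Apply Lemma~\ref{safe}(c) to the run ending with $Y,Q$. It gives a safe $t_i\in Q_i$ with the same lower part as $e$ and the same outcomes against $Q_{-i}$. Since $Y$ refutes $e$, we have $t_i\neq e$. Mapping $e$ to $t_i$ and fixing everything else shows that $Q$ duplicates $K$.

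Continue both runs by removing all available items at every step. By (\ref{dup}), a strategy leaves the first run exactly when its image leaves the second. Duplication is therefore preserved at each step, and a member of $\mathcal R(Q)$ duplicates a member of $\mathcal R(K)$. \hfill$\Box$

\bigskip

By Lemma~\ref{connect}, all complete $\Theta$-runs end with the same set of outcomes. Denote it by $\zeta^T(\Theta)$. It is nonempty by Lemma~\ref{safe}(a). If $\Theta\subseteq\Theta'$, a complete $\Theta'$-run extends to a complete $\Theta$-run. Hence
\begin{equation}\label{zeta}
\emptyset\neq\Theta\subseteq\Theta'\quad\Longrightarrow\quad\emptyset\neq\zeta^T(\Theta)\subseteq\zeta^T(\Theta').
\end{equation}

Call a $\Theta$-run \emph{early} if its first step removes exactly the lower parts outside the sets $\Theta_i$.

\begin{lem}\label{early}
The last set of every complete $\Theta$-run is contained in the last set of some early complete $\Theta$-run.
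\end{lem}

\noindent\textbf{Proof.} Let $Y^0,\dots,Y^k$ be complete, and let $K_i^\ell$ consist of the strategies in $Y_i^\ell$ with lower part in $\Theta_i$. We construct an early run $S,Q^0,\dots,Q^k$ such that $Q^\ell$ duplicates $K^\ell$. Set $Q^0=K^0$.

Suppose $Q^\ell$ duplicates $K^\ell$ through $\tau$. Obtain $Q^{\ell+1}$ by deleting, for each $i$, the strategies that are dominated in $Q^\ell$ and lie outside $K_i^{\ell+1}$. Then $K^{\ell+1}\subseteq Q^{\ell+1}$.

Take $s_i\in Q_i^{\ell+1}\setminus K_i^{\ell+1}$. It is not dominated in $Q^\ell$, so by (\ref{dup}), $\tau_i(s_i)$ is not dominated in $K^\ell$. Apply Lemma~\ref{safe}(c) to $\tau_i(s_i)$ and the run $Y^0,\dots,Y^\ell,K^\ell$. Call the resulting strategy $\tau_i'(s_i)$. It is not refuted by $Y^\ell$ and has its lower part in $\Theta_i$, so it belongs to $K_i^{\ell+1}$. On $K_i^{\ell+1}$, let $\tau_i'$ be the identity.

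For $s\in Q^{\ell+1}$, change $\tau(s)$ into $\tau'(s)$ one coordinate at a time. All intermediate profiles lie in $K^\ell$, so the outcome stays equal to $z(s)$. Thus $Q^{\ell+1}$ duplicates $K^{\ell+1}$.

Finally, $Q^k$ duplicates $K^k=Y^k$. By (\ref{dup}), the new run is complete. \hfill$\Box$

\subsection*{Proofs of Theorem~\ref{mon} and Corollary~\ref{surprise}}

Consider an order with reduction $\mathbf R$. Let $\Theta_i^T(\mathbf R)$ be the set of lower parts for $T$ whose restriction to the $T'$-partial game lies in $R_i^{T'}$ for every $T'$ below $T$. We claim that $\Theta^T(\mathbf R)$ is nonempty and that the order induces a complete $\Theta^T(\mathbf R)$-run in $T$.

Suppose this holds for all trees below $T$. Go through those trees by increasing rank. At each, Lemma~\ref{safe}(a) extends the actions already chosen below it to a surviving partial strategy. This produces an element of $\Theta_i^T(\mathbf R)$. In $T$, every step of the order removes dominated strategies and the lower parts one of whose restrictions is being deleted. The induced sequence is therefore a run, and it is complete because the order has ended. The claim follows by induction on rank.

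Consequently $R^T\neq\emptyset$ and
\begin{equation}\label{outcome}
z^T(R^T)=\zeta^T(\Theta^T(\mathbf R)).
\end{equation}
Theorem~\ref{mon} follows from (\ref{zeta}) and (\ref{outcome}).

For the corollary, let $\widetilde{\mathbf R}$ be any reduction. We show $R^T=\widetilde R^T$ for $T\neq\bar T$ by induction on rank. By the induction hypothesis, both orders retain the same lower parts. By Lemma~\ref{safe}(b) and the assumption, each $s_i\in R_i^T$ is optimal, at every $h\subseteq T$ it allows for, against some belief on $R_{-i}^T(h)$. No set containing $R^T$ refutes it. Hence the other order never deletes a strategy of $R^T$, and $R^T\subseteq\widetilde R^T$. Now $\widetilde R^T$ satisfies the assumption too, which gives the reverse inclusion. Apply Theorem~\ref{mon} to $\bar T$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{nec}}

Taking images under $\varphi$ preserves inclusions and overlaps, so it suffices to consider terminal nodes. Part (i) follows from Theorem~\ref{mon}.

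A \emph{base} is a tuple $B=(R^T)$, indexed by the trees of rank one, that is part of some reduction. Elimination in a tree of rank one does not depend on any other tree. So the last sets of complete runs in these trees can be combined arbitrarily. By Lemma~\ref{connect}, applied to one tree at a time, the bases are connected under componentwise inclusion.

At depth two, all trees below $\bar T$ have rank one. By Theorem~\ref{mon}, the outcomes in $\bar T$ are a monotone function of the base. This proves (ii).

Now let the depth be three. For a base $B$ and a tree $T$ of rank two, let $\Theta^T(B)$ be the product set of lower parts that $B$ permits. A \emph{$B$-tuple} $V=(V^T)$ specifies, for each tree $T$ of rank two, the last set of a complete $\Theta^T(B)$-run. Call $V$ \emph{early} if all these runs can be chosen early. Let $\Lambda(B,V)$ be the product set of lower parts for $\bar T$ whose restrictions lie in the components of $B$ and $V$. It is nonempty by Lemma~\ref{safe}(a), and it is monotone in $(B,V)$.

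Let $\mathcal L$ be the family of the sets $\Theta^{\bar T}(\mathbf R)$ over all reductions $\mathbf R$. Every member of $\mathcal L$ has the form $\Lambda(B,V)$. Conversely, $\Lambda(B,V)\in\mathcal L$ whenever $V$ is early: finish the elimination at rank one, then carry out the runs at rank two, and then eliminate in $\bar T$. Three observations show that $\mathcal L$ is overlap-connected.

First, by Lemma~\ref{early}, every member of $\mathcal L$ is contained in some $\Lambda(B,V)$ with $V$ early.

Second, for fixed $B$, the sets $\Lambda(B,V)$ with $V$ early are inclusion-connected. To see this, apply Lemma~\ref{connect} in each tree of rank two to the common first step of the early runs.

Third, let $B\subseteq B'$ be bases and let $V'$ be an early $B'$-tuple. Extend its runs to complete $\Theta^T(B)$-runs, obtaining a $B$-tuple $V^*\subseteq V'$. By Lemma~\ref{early}, there is an early $B$-tuple $V\supseteq V^*$. Therefore
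\[
\emptyset\neq\Lambda(B,V^*)\subseteq\Lambda(B,V)\cap\Lambda(B',V').
\]
The two sets on the right belong to $\mathcal L$. We do not need $\Lambda(B,V^*)$ to belong to it.

Since the bases are inclusion-connected, $\mathcal L$ is overlap-connected. If $\Theta,\Theta'\in\mathcal L$ intersect, then by (\ref{zeta}) both $\zeta^{\bar T}(\Theta)$ and $\zeta^{\bar T}(\Theta')$ contain the nonempty set $\zeta^{\bar T}(\Theta\cap\Theta')$. Together with (\ref{outcome}), this proves (iii). \hfill$\Box$

\subsection*{Proof of Theorem~\ref{suf}}

Choose a list $F_1,\dots,F_n$ of the members of $\mathcal F$ in which each appears at least once. For $d=2$, make consecutive terms comparable by inclusion. For $d=3$, make them intersect. We may take $n$ odd and $F_{(n+1)/2}=F^*$, by starting a suitable list at $F^*$ and reflecting it about its first term. Put $N=\{1,\dots,2n\}$ and $\beta(g)=\lceil g/2\rceil$ for $g\in N$.

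\medskip\noindent\textbf{The game.} A dispatcher $D$ first chooses an \emph{arena} $a\in\{1,\dots,d\}$. Other players then play that arena. Finally $D$, who observes everything, either collects a prize of $a$ or leaves with $0$. Her final actions have different names at different nodes and do not affect the others' payoffs. The tree $T_r$ omits the action of collecting after all arenas $a>r$. Thus $T_1\subset\dots\subset T_d=\bar T$, and all trees have the same decision nodes. In each tree, the information sets of $D$ are singletons of that tree.

Every other player has a \emph{level} and moves at most once along any play. If her level is $r$, her information set at a node of $T_q$ is the copy in $T_{\min\{q,r\}}$ of the set described here.
\begin{itemize}
\item A leader $L$ and two guessers $G,G'$ have level $1$. The leader's actions are $N\cup\{out\}$, and each guesser's actions are $N$.
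\item An observer $O$ has actions $C$. Her level is $2$ if $d=2$, and $3$ otherwise.
\item If $d\geq3$, a monitor $M$ has level $2$. She has information sets $h_1,\dots,h_n$, with actions $x_k$ and $y_k$ at $h_k$.
\end{itemize}
Each of $L,G,G',O$ has one information set comprising all her nodes.

A player other than $D$ receives $1$ if she \emph{wins} and $0$ otherwise. She wins automatically unless the arena equals her level and she moves in it. The arenas and the remaining payoffs are as follows.

\begin{description}
\item[Arena 1.] The leader moves. If she chooses $out$, she wins and the arena ends. If she chooses $j\in N$, the guessers simultaneously choose $g$ and $g'$. A guesser wins if and only if her guess is $j$. The leader wins if and only if $j$ lies strictly between $g$ and $g'$.

\item[Arena 2, for $d=2$.] Player $G$ chooses $g$, and then $O$ chooses $c$. The observer wins if and only if $c\in F_{\beta(g)}$.

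\item[Arena 2, for $d\geq3$.] Players $L$ and $G$ move simultaneously. Then $M$ moves at $h_k$, where $k=\beta(g)$. She loses if and only if she chooses $y_k$ and $L$ chose $out$.

\item[Arena 3, for $d\geq3$.] Player $G$ chooses $g$. Let $k=\beta(g)$. If $k\geq2$, then $M$ moves at $h_{k-1}$. Call $k$ \emph{confirmed} if $k=1$ or $M$ chooses $y_{k-1}$. If $k$ is confirmed, $O$ chooses $c$ and wins if and only if $c\in F_k$. If $k$ is not confirmed and $d=3$, she chooses $c$ and wins if and only if $c\in F_{k-1}\cap F_k$. If $k$ is not confirmed and $d=4$, the arena ends without her move.

\item[Arena 4, for $d=4$.] Only $O$ moves.
\end{description}

The dispatcher has perfect information in each tree. Everyone else moves at most once along a play and has the same partition and actions in all trees. Hence I0--I6 hold. For $r\geq2$, a player of level $r-1$ moves in $T_r$, so $T_r\rightarrowtail T_{r-1}$ and the depth is $d$. Let $\varphi$ be the action of $O$, with an arbitrary value in $C$ at terminal nodes where she has not moved.

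\medskip\noindent\textbf{Step 1: The dispatcher.} In $T_r$, choosing arena $r$ and always collecting guarantees $r$. Every other arena yields less. By Lemma~\ref{safe}(b), in every reduction all surviving plays in $T_r$ pass through arena $r$ and end with collection. In particular, arena $r$ survives in $T_r$ throughout every order.

\medskip\noindent\textbf{Step 2: The lowest tree.} At any stage, let $J\subseteq N$ be the leader's surviving actions other than $out$, and let $A,A'$ be the surviving guesses. An action is not dominated at an information set if it wins against a surviving profile that reaches that set. So $out$ is never deleted, and the following conditions are necessary for a deletion.
\begin{itemize}
\item[(L)] For $j\in J$: no pair in $A\times A'$ has $j$ strictly between its entries.
\item[(G)] For a guess $g$: $J\neq\emptyset$ and $g\notin J$.
\end{itemize}
For (G), note that if $J=\emptyset$, the guesser either is not reached or is reached only in arenas where she always wins. It follows from (G) that $J\subseteq A\cap A'$ at every stage.

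None of $L,G,G'$ can lose an action while another arena in which she moves survives in $T_1$. Otherwise her condition is also sufficient. Under (L), $out$ dominates $j$. Under (G), the uniform mixture over $J$ dominates $g$.

At the end of any order, $J=\emptyset$. Otherwise (G) would force $A=A'=J$, and (L) would permit the deletion of $\min J$. Let $j^*$ belong to the last nonempty $J$. By (G), it stays in $A\cap A'$ forever. If a final $g\in A$ had $|g-j^*|\geq2$, an integer strictly between $g$ and $j^*$ could never have been deleted from $J$. So the final set $A^*$ of guesses of $G$ lies in $\{j^*-1,j^*,j^*+1\}$. With $\kappa=\min\beta(A^*)$, we obtain
\begin{equation}\label{adjacent}
\beta(A^*)=\{\kappa\}\quad\text{or}\quad\beta(A^*)=\{\kappa,\kappa+1\}.
\end{equation}

Every singleton $A^*=\{j\}$ is attainable. First delete the dispatcher's other arenas in $T_1$. While $J=A=A'$ is an interval other than $\{j\}$, choose an endpoint different from $j$, delete it from $J$, and then delete it from $A$ and $A'$. Finally delete $j$ from $J$ and complete the order arbitrarily.

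The deletion rules are invariant under $g\mapsto2n+1-g$. The fastest order therefore gives a symmetric set $A^*$. Being nonempty and contained in three consecutive integers, it equals $\{n,n+1\}$. As $n$ is odd, this order has $\beta(A^*)=\{(n+1)/2\}$.

\medskip\noindent\textbf{Step 3: The monitor.} Let $d\geq3$. We claim that in every reduction,
\begin{equation}\label{negation}
\text{some surviving strategy of $M$ chooses $y_k$ in $T_2$}\quad\Longleftrightarrow\quad k\notin\beta(A^*).
\end{equation}
If $k\in\beta(A^*)$, the final profiles reach $h_k$ in $T_2$, and do so only in arena 2 after $out$. There $y_k$ loses and $x_k$ wins. By Lemma~\ref{safe}(b), no strategy choosing $y_k$ survives.

Let $k\notin\beta(A^*)$, and consider any stage at which $h_k$ can be reached in $T_2$. If it can be reached in arena 3, then $y_k$ wins there. Otherwise it can be reached in arena 2, so some guess $g$ with $\beta(g)=k$ is still present. That guess is yet to be deleted, so $J\neq\emptyset$ by (G). Hence $y_k$ again wins against a surviving profile reaching $h_k$. Now take a lower part of $M$ that survives to the end. Extend it by choosing $y_k$ at $h_k$ and $x_m$ at every other $h_m$. This strategy is never dominated in $T_2$, which proves (\ref{negation}).

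\medskip\noindent\textbf{Step 4: The observer.} Let $r$ be the level of $O$, and consider the final profiles that reach her information set in $T_r$. There are such profiles: for $d\leq3$ she always moves in arena $r$, and for $d=4$ the index $\kappa$ can be confirmed, by (\ref{negation}) or because $\kappa=1$. Against each of them, some action wins.

An action that wins against one of these profiles is never dominated, so it survives in combination with any surviving lower part. An action that wins against none is worse against each of them than the uniform mixture over $C$. It is refuted, and by Lemma~\ref{safe}(b) it does not survive. The surviving actions of $O$ are thus the union of her winning sets against these profiles. She always moves in arena $d$, so this union is the prediction.

If $d=2$, then by (\ref{adjacent}) the prediction is $F_\kappa$ or $F_\kappa\cup F_{\kappa+1}$. Consecutive terms are comparable, so it belongs to $\mathcal F$.

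If $d\geq3$, the index $\kappa$ can be confirmed. Since $\kappa\in\beta(A^*)$, (\ref{negation}) shows that $\kappa+1$ cannot. For $d=3$, one winning set is therefore $F_\kappa$, and the only other possible ones are $F_{\kappa-1}\cap F_\kappa$ and $F_\kappa\cap F_{\kappa+1}$. For $d=4$, the only winning set is $F_\kappa$. In both cases the prediction is $F_\kappa$.

We have shown that $\mathcal P(\Gamma,\varphi)\subseteq\mathcal F$ and that, for each $d$, the prediction is $F_k$ whenever $\beta(A^*)=\{k\}$. By Step 2, every $F_k$ is attained and the fastest order yields $F^*$. Finally, if $d=4$, a surviving play in $\bar T$ consists of arena 4, the action of $O$, and collection. It is therefore determined by its value under $\varphi$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{apt} Apt, K.R. (2004). Uniform proofs of order independence for various strategy elimination procedures, arXiv:cs/0403024.

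\bibitem{bat} Battigalli, P. (1997). On rationalizability in extensive games, \emph{Journal of Economic Theory} 74, 40--61.

\bibitem{bc} Battigalli, P. and E. Catonini (2024). Monotonicity and robust implementation under forward-induction reasoning, working paper.

\bibitem{bmz} Biran, O., S. Moran, and S. Zaks (1990). A combinatorial characterization of the distributed 1-solvable tasks, \emph{Journal of Algorithms} 11, 420--440.

\bibitem{cat} Catonini, E. (2020). On non-monotonic strategic reasoning, \emph{Games and Economic Behavior} 120, 209--224.

\bibitem{cm} Chen, J. and S. Micali (2013). The order independence of iterated dominance in extensive games, \emph{Theoretical Economics} 8, 125--163.

\bibitem{flp} Fischer, M.J., N.A. Lynch, and M.S. Paterson (1985). Impossibility of distributed consensus with one faulty process, \emph{Journal of the ACM} 32, 374--382.

\bibitem{fs} Foo, K.V. and B.C. Schipper (2026). Kuhn's theorem for games of the extensive form with unawareness, arXiv:2503.03788.

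\bibitem{hms} Heifetz, A., M. Meier, and B.C. Schipper (2013). Dynamic unawareness and rationalizable behavior, \emph{Games and Economic Behavior} 81, 50--68.

\bibitem{pea} Pearce, D.G. (1984). Rationalizable strategic behavior and the problem of perfection, \emph{Econometrica} 52, 1029--1050.

\bibitem{per17} Perea, A. (2017). Order independence in dynamic games, Epicenter working paper, Maastricht University.

\bibitem{per18} Perea, A. (2018). Why forward induction leads to the backward induction outcome: A new proof for Battigalli's theorem, \emph{Games and Economic Behavior} 110, 120--138.

\bibitem{pz} Piermont, E. and P. Zuazo-Garin (2021). Heterogeneously perceived incentives in dynamic environments: Rationalization, robustness and unique selections, arXiv:2105.06772.

\bibitem{ren} Reny, P.J. (1992). Backward induction, normal form perfection and explicable equilibria, \emph{Econometrica} 60, 627--649.

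\bibitem{sch} Schipper, B.C. (2026). Conditional dominance in games with unawareness, arXiv:2304.13901, version of April 28, 2026. Earlier versions with M. Meier.

\bibitem{sw} Shimoji, M. and J. Watson (1998). Conditional dominance, rationalizability, and game forms, \emph{Journal of Economic Theory} 83, 161--195.

\end{thebibliography}

\end{document}
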